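# Dominant strategy provisioning of local public goods: Budget imbalance and network radius under bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how nearly the budget can be balanced when local public goods are provided efficiently and truthful reporting is a dominant strategy. We consider connected networks of $N\ge3$ users with quasi-linear payoffs. Each utility is smooth and strongly concave in the actions that affect it, has condition number at most $\kappa>1$ after these actions are rescaled, and exceeds its status quo value by at most 1. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $r$ be the radius of the user–good incidence graph, which is the ordinary radius when links are symmetric. We prove the following. (i) There is an efficient dominant strategy mechanism that never runs a deficit and has surplus at most $36\kappa N^2\rho^{r-1}$. (ii) On every such network, every efficient dominant strategy mechanism has worst-case imbalance at least $\rho^r/70$. (iii) If utilities are merely continuous and concave, with values in $[-1,1]$, the least worst-case imbalance is exactly $N-1$ on every connected symmetric network. We do not impose voluntary participation, and we show that it would force a worst-case deficit of at least the number of links.

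## I. Introduction

A transmitter interferes with nearby receivers, and a town that cleans its air benefits the towns around it. In such networks each action is a public good for a neighborhood. Sharma and Teneketzis [1] showed that efficient actions can be implemented in Nash equilibria with taxes that sum to zero. They chose Nash equilibrium partly because it was unclear whether the classical impossibility results for dominant strategies extend to networks.

A large network offers something that a single public good does not. The money collected in one neighborhood can be returned to users who live far away and have almost no influence on it. We therefore ask: *how small can the budget imbalance of an efficient dominant strategy mechanism be on a given network, and which feature of the network governs it?*

### A. Literature survey

On convex domains, the efficient dominant strategy mechanisms are those of Groves [2], [3]. They generally fail to balance the budget [4], and Walker [5] expressed the obstruction as an alternating sum over a cube of preference profiles. Exact balance is possible for special families, such as quadratic utilities with known curvature [6].

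Later work returns as much of the surplus as possible [7]. For a fixed number of identical objects, the relative surplus can be exponentially small in the number of agents [8], [9]. Guo [10] gives asymptotically optimal rebates for a single public project. Nath and Sandholm [11] show that, on an unstructured domain, a deterministic, neutral, strategy-proof and balanced mechanism must ignore some agent. These bounds do not involve a network. Yenmez [12] finds the least subsidy for efficient trade in buyer–seller networks, under a participation constraint.

The closest work is that of Petcu, Faltings, Parkes and Xue [13]. They use the structure of a discrete optimization problem to return payments to agents who cannot influence them, and they obtain exact balance by cutting off influence at a cost in efficiency. We borrow their idea of paying distant agents. To our knowledge, no earlier work determines the least imbalance of efficient mechanisms in terms of distances in the network.

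We also draw on optimization. Decay of sensitivity with graph distance is well known [14], [15], and we use the contraction estimate of Giselsson and Boyd [16] for Peaceman–Rachford splitting. Decay estimates do not show that better rebates are impossible. For that we construct, on each network, utilities under which a signal from every user reaches a central node at the slowest possible rate of decay.

### B. Contribution of the paper

For utilities with condition number at most $\kappa$ and bounded stakes, our contributions are: 1) a mechanism whose surplus is exponentially small in the radius; 2) a converse on every connected network, with the same exponential rate and, as $\kappa\downarrow1$, the same power of $\rho$. We also show that the decay disappears if bounded curvature is replaced by mere concavity, or if voluntary participation is required.

Section II formulates the problem. Section III presents the mechanism and the theorems, and Section IV lists open questions. The proofs and an example are in the appendices.

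**Notation used in the paper:** We write $y_+=\max\{y,0\}$. A function or inner product that belongs to user $i$, when applied to a full action profile, acts on the coordinates that affect $i$. For $\sigma\in\{0,1\}^N$ we write $|\sigma|=\sum_i\sigma_i$.

## II. The budget imbalance problem

### A. The network model

The users are $\mathcal N=\{1,\dots,N\}$, with $N\ge3$. User $j$ takes an action $a_j\in\mathbb R$, which we call good $j$. As in [1], $\mathcal R_i$ is the set of users whose actions affect $i$, $\mathcal C_j$ is the set of users affected by $j$, and $i\in\mathcal R_i$. A *link* is a pair $(j,i)$ with $j\in\mathcal R_i\setminus\{i\}$. The network $G$ is *symmetric* if $\mathcal R_i=\mathcal C_i$ for all $i$.

**Assumption 1.** The network is known to the operator, and it is connected when the directions of links are ignored.

We do not need the condition $|\mathcal C_j|\ge3$ of [1].

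**Assumption 2.** User $i$ has a compact interval $\mathcal A_i\ni0$ of feasible actions and a utility $u_i:\mathbb R^{\mathcal R_i}\to\mathbb R$ with $u_i(0)=0$. If it pays the tax $t_i$, its payoff is $u_i(a)-t_i$ when $a_i\in\mathcal A_i$, and $-\infty$ otherwise.

Fix a known $\kappa>1$, and put $L=\sqrt\kappa$ and $\rho=(L-1)/(L+1)$. Positive weights $w_i=(w_{ij})_{j\in\mathcal R_i}$ define the inner product $\langle x,y\rangle_i=\sum_jw_{ij}x_jy_j$. Gradients are taken in this inner product, so $\nabla u_i$ has coordinates $\partial_ju_i/w_{ij}$.

**Assumption 3.** The utility $u_i$ is differentiable, and there are weights $w_i$ such that, for all $x,y$,
$$\frac1{2L}\|y-x\|_i^2\le u_i(x)+\langle\nabla u_i(x),y-x\rangle_i-u_i(y)\le\frac L2\|y-x\|_i^2.\tag{1}$$

Thus the curvatures of $u_i$ lie within a factor $\kappa$ of one another after a rescaling of the actions.

**Assumption 4.** The *stake* $\gamma_i=\max_xu_i(x)$ is at most 1.

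The type $\theta_i=(\mathcal A_i,u_i,w_i)$ is private, and every type that satisfies Assumptions 2–4 is admissible.

The *incidence graph* has a node $i$ for each user and a node $[j]$ for each good. It has an edge between $i$ and $[j]$ when $j\in\mathcal R_i$. Let $d$ be its distance, and define
$$\operatorname{ecc}(\nu)=\max_{k\in\mathcal N}d(\nu,k),\qquad r=\min_\nu\operatorname{ecc}(\nu),\tag{2}$$
where $\nu$ ranges over users and goods. We call $r$ the *radius*.

In a symmetric network, $d(i,k)$ is the distance from $i$ to $k$ in $G$ rounded up to an even number, and $d([i],k)$ is the same distance rounded up to an odd number. Hence $r$ is then the ordinary radius of $G$.

### B. An application

Consider the effort model of Bramoullé and Kranton [17] with strongly convex costs,
$$u_i=b_i\Big(\sum_{j\in\mathcal R_i}a_j\Big)-c_i(a_i),\qquad -M\le b_i''\le0,\qquad 0<\mu\le c_i''\le M.$$
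Suppose that $|\mathcal R_i|,|\mathcal C_j|\le\Delta$. These utilities need not satisfy (1), but a balanced transfer corrects this. The operator pays each user $j$ the amount $\mu a_j^2/2$ and charges it equally to the members of $\mathcal C_j$. Total welfare is unchanged, and the curvatures of the resulting utilities lie in $[\mu/\Delta,\,M(\Delta+1)]$.

Assumption 3 therefore holds with $\kappa=M\Delta(\Delta+1)/\mu$. If the derivatives at zero are bounded, Assumption 4 holds in a suitable unit of money. Theorem 1 below then applies.

### C. The least imbalance

Let $W(\theta)$ be the maximum of $\sum_iu_i(a)$ over $\prod_j\mathcal A_j$, and let $a^*$ be the maximizer. A mechanism assigns actions and taxes to each profile of reported types. It is *efficient* if it chooses a welfare maximizer, and *strategy-proof* if truthful reporting is a dominant strategy. We wish to determine
$$\beta(G,\kappa)=\inf\ \sup_\theta\Big|\sum_it_i(\theta)\Big|,\tag{3}$$
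where the infimum is over efficient strategy-proof mechanisms. By the revelation principle, other message spaces cannot do better.

## III. A nearly balanced dominant strategy mechanism

### A. The game form

**The message space:** Each user reports an admissible type.

**The outcome function:** The operator chooses $a^*$ for the reported types. It computes the taxes in three steps.

First, it forms local forecasts of quantities and personalized prices. Let $m=\lfloor(r-1)/2\rfloor$. Starting from $z^0_{ij}=0$ for all $i$ and $j\in\mathcal R_i$, it alternates the Peaceman–Rachford steps
$$a_j^n=\arg\min_{\alpha\in\mathcal A_j}\sum_{i\in\mathcal C_j}w_{ij}(z^n_{ij}-\alpha)^2,\qquad x^n_{ij}=2a^n_j-z^n_{ij},\tag{4}$$
$$z_i^{n+1}=2\arg\max_y\Big\{u_i(y)-\tfrac12\|y-x_i^n\|_i^2\Big\}-x_i^n.\tag{5}$$
The forecasts are
$$\tilde a_j=a_j^m,\qquad\tilde l_{ij}=w_{ij}(z^m_{ij}-a_j^m),\qquad\tilde s_j=\sum_{i\in\mathcal C_j}\tilde l_{ij}.\tag{6}$$

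Second, it assigns a value to each node. The value of user $i$ is what $i$ would obtain if it owned the forecast quantities and could trade at the forecast prices:
$$V_i=\max_{y\in\mathbb R^{\mathcal R_i}}\Big\{u_i(y)-\sum_{j\in\mathcal R_i}\tilde l_{ij}(y_j-\tilde a_j)\Big\}.\tag{7}$$
Let $p_i$ be the maximizer. If $r$ is odd, set $V_{[j]}=0$. If $r$ is even, set $V_{[j]}=-K_j$, where
$$K_j=\min_{\alpha\in\mathcal A_j}\Big\{\tilde s_j(\tilde a_j-\alpha)+\frac1{2L}\sum_{i\in\mathcal C_j}w_{ij}(\alpha-p_{ij})^2\Big\}.\tag{8}$$

Third, it charges each value to distant users. The set $F_\nu=\{k\in\mathcal N:d(\nu,k)\ge r\}$ is nonempty by (2). User $k$ pays
$$t_k=-\sum_{i\ne k}u_i(a^*)+(N-1)\sum_{\nu:\,k\in F_\nu}\frac{V_\nu}{|F_\nu|}.\tag{9}$$

### B. Properties of the game form

We first explain why the radius appears. Summing (9) gives
$$\sum_kt_k=(N-1)\Big(\sum_\nu V_\nu-W\Big).\tag{10}$$
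Each $V_\nu$ is computed without the reports of the users who pay it, so truthfulness is preserved. Each round of (4)–(5) reaches two steps farther into the incidence graph and multiplies the forecast error by at most $\rho$.

The sum $\sum_iV_i$ is a dual bound on $W$. Its error is therefore nonnegative, and it is quadratic in the forecast error. In effect, each step of distance gains a factor $\rho$. The forecasts can be extended until some neighborhood is about to contain every user, which happens at distance $r$.

**Theorem 1.** *Under Assumptions 1–4, the mechanism (4)–(9) is efficient and strategy-proof. At every profile of reports,*
$$0\le\sum_kt_k\le36\,\kappa N^2\rho^{\,r-1}.$$

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) We have*
$$\beta(G,\kappa)\ge\frac1{70}\,\rho^{\,r-1}\max\{\rho,N^{-1/2}\}.$$

*(b) Suppose instead that the weights are fixed and publicly known. Choose units so that $\sum_{i\in\mathcal C_j}w_{ij}=1$ for all $j$, and let $\omega$ be the smallest weight. Then the least imbalance is at least $(2\omega)^{r+1}$ times the bound in (a).*

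Thus exact balance is impossible on every connected network, even with known weights. The theorems also give the following sharp rates.

- On a fixed network, $\beta(G,\kappa)$ has exact order $\rho^{r-1}$ as $\kappa\downarrow1$.
- For fixed $\kappa$, the imbalance can tend to zero along a sequence of networks only if $r\to\infty$.
- For fixed $\kappa$, if $r/\log N\to\infty$, then $\beta(G,\kappa)^{1/r}\to\rho$.

For example, a symmetric $100\times100$ grid has $r=100$. With $\kappa=9$, the surplus in Theorem 1 is below $10^{-19}$. Appendix D shows that the factor $N^2$ cannot be improved in general.

The next theorem marks the limits of these results.

**Theorem 3.** *(a) Let $G$ be connected and symmetric. Replace Assumptions 2–4 by the assumption that $\mathcal A_i=[-1,1]$ and that $u_i$ is any continuous concave function from $[-1,1]^{\mathcal R_i}$ to $[-1,1]$. Then the least worst-case imbalance of an efficient strategy-proof mechanism is exactly $N-1$.*

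*(b) Under Assumptions 1–4, suppose that an efficient strategy-proof mechanism always gives each truthful user a nonnegative payoff. Then the supremum of its deficit is at least the number of links.*

### C. Implementation of the game form

The operator performs (4)–(8) on the reports, so the users make no strategic choices during the iteration. Unlike the mechanism of [1], ours requires users to report entire utility functions. By Theorem 3(b), it also cannot guarantee voluntary participation.

If exact balance is essential, the operator can return the surplus in equal shares. The resulting mechanism is efficient and balanced at all reports. By Theorem 1, no user can gain more than $36\kappa N\rho^{r-1}$ by lying, whatever the others report.

## IV. Future directions

Our bounds differ by a polynomial factor in $N$, which matters when the radius is of order $\log N$. For fixed public weights, Theorem 2(b) gives the correct power of $\rho$ but does not identify the exact rate of decay in $r$. We have controlled only the sum of the taxes, and individual taxes in (9) may be large. Finally, we do not know whether a slightly inefficient strategy-proof mechanism can waste substantially less in total.

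## Appendix A. Proof of Theorem 1

Claim 1 establishes strategy-proofness. Claim 2 bounds the forecast error, and Claim 3 converts it into a bound on the surplus.

**Claim 1.** *Each $V_\nu$ depends only on the reports of users within distance $r-1$ of $\nu$. The mechanism is strategy-proof.*

**Proof:** Since $0\in\mathcal A_j$, we have $a^0=0$ and $x^0=0$ for all reports. By induction, for $n\ge1$, the vector $z_i^n$ depends only on users within distance $2n-2$ of $i$. Likewise, $a_j^n$ and $x_{ij}^n$ depend only on users within distance $2n-1$ of $[j]$. Here we use that the owner $j$ of $\mathcal A_j$ is adjacent to $[j]$.

Hence $V_i$ and $p_i$ depend only on users within distance $2m\le r-1$ of $i$. The number $K_j$ depends only on users within distance $2m+1$ of $[j]$, and $2m+1=r-1$ when $r$ is even.

The second term of (9) is therefore independent of user $k$'s report. Up to this term, $k$'s payoff is its true utility plus the reported utilities of the others. A truthful report maximizes this sum over all actions that are feasible for $k$ and reported feasible by the others. ∎

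Put $l^*_{ij}=\partial_ju_i(a^*)$ and $s_j^*=\sum_{i\in\mathcal C_j}l^*_{ij}$. The first-order conditions for $a^*$ and for (4) give
$$s_j^*(\alpha-a_j^*)\le0,\qquad\tilde s_j(\alpha-\tilde a_j)\le0\qquad\text{for all }\alpha\in\mathcal A_j.\tag{11}$$
Define
$$z^*_{ij}=a_j^*+l^*_{ij}/w_{ij},\qquad x^*_{ij}=a_j^*-l^*_{ij}/w_{ij},\qquad\|z\|^2=\sum_i\|z_i\|_i^2.$$

**Claim 2.** $\|z^m-z^*\|^2\le18LN\rho^{2m}$.

**Proof:** By the first-order conditions, step (4) maps $z^*$ to $x^*$, and step (5) maps $x^*$ to $z^*$.

Step (4) is the reflection $2\Pi-I$, where $\Pi$ is the projection onto the closed convex set $\{(a_{\mathcal R_i})_i:a\in\prod_j\mathcal A_j\}$. It is therefore nonexpansive.

For step (5) we use [16, Theorem 1]. It states that if $f$ is $\mu$-strongly convex and $M$-smooth on a Hilbert space, then $2\operatorname{prox}_f-I$ is Lipschitz with constant $\max\{\frac{M-1}{M+1},\frac{1-\mu}{1+\mu}\}$. For $f=-u_i$ we have $\mu=1/L$ and $M=L$, so this constant is $\rho$. Consequently $\|z^m-z^*\|\le\rho^m\|z^*\|$.

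Let $y_i$ maximize $u_i$. For every $a$, inequality (1) gives
$$\|a-y_i\|_i^2\le2L(\gamma_i-u_i(a)),\qquad\|\nabla u_i(a)\|_i^2\le2L(\gamma_i-u_i(a)).$$
The first bound comes from (1) at $x=y_i$. The second comes from evaluating $u_i$ at $a+\nabla u_i(a)/L$. In particular, $\|y_i\|_i^2\le2L\gamma_i$.

Write $z_i^*=(a^*-y_i)+y_i+\nabla u_i(a^*)$. Since $W\ge0$,
$$\|z^*\|^2\le6L\sum_i\big[2(\gamma_i-u_i(a^*))+\gamma_i\big]\le18LN.\qquad∎$$

**Claim 3.** $0\le\sum_\nu V_\nu-W\le36\kappa N\rho^{r-1}$.

**Proof:** Put $g=\sum_iV_i-W$, $\alpha_j=\tilde a_j-a_j^*$ and $\lambda_{ij}=\tilde l_{ij}-l^*_{ij}$. By (11),
$$0\le\tilde s_j\alpha_j\le\alpha_j\sum_{i\in\mathcal C_j}\lambda_{ij}.\tag{12}$$
Taking $y=a^*$ in (7) gives $g\ge\sum_j\tilde s_j\alpha_j\ge0$.

For an upper bound, (1) gives
$$u_i(y)\le u_i(a^*)+\sum_jl^*_{ij}(y_j-a_j^*)-\frac1{2L}\|y-a^*\|_i^2.$$
Substituting this in (7) and maximizing over $y$, we obtain
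$$V_i\le u_i(a^*)+\frac L2\sum_j\frac{\lambda_{ij}^2}{w_{ij}}+\sum_j\tilde l_{ij}\alpha_j.$$
Sum over $i$, and use (12), $L\ge1$ and Claim 2:
$$g\le\frac L2\sum_{i,j}w_{ij}\Big(\alpha_j+\frac{\lambda_{ij}}{w_{ij}}\Big)^2=\frac L2\|z^m-z^*\|^2\le9\kappa N\rho^{2m}.$$
If $r$ is odd, then $2m=r-1$ and the claim follows.

Suppose $r$ is even, so that $2m=r-2$. Let $D_i(x,y)$ denote the middle expression in (1). Since $\partial_ju_i(p_i)=\tilde l_{ij}$, every feasible $a$ satisfies
$$\sum_iV_i-\sum_iu_i(a)=\sum_j\tilde s_j(\tilde a_j-a_j)+\sum_iD_i(p_i,a).$$
The minimum of the left side over feasible $a$ is $g$. Each term in the first sum on the right is nonnegative by (11). Applying the two bounds in (1) and minimizing one good at a time gives
$$\sum_jK_j\le g\le\kappa\sum_jK_j.$$
Therefore
$$0\le g-\sum_jK_j\le(1-\kappa^{-1})g=\frac{4\rho}{(1+\rho)^2}\,g\le36\kappa N\rho^{r-1}.\qquad∎$$

The mechanism is efficient by construction. Claims 1 and 3, together with (10), prove Theorem 1.

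## Appendix B. Proof of Theorem 2

Claim 4 is the classical argument of [3], [5] in quantitative form. Claim 5 builds a channel from all users to one node. Claim 6 makes the welfare at that node depend on all of their reports jointly.

Call two types of a user *joined* if they have the same action set and every convex combination of their utilities is admissible with that action set. Let $U_i$ denote user $i$'s truthful payoff.

**Claim 4.** *Consider an efficient strategy-proof mechanism.*

*(a) $U_i-W$ does not change when user $i$'s type is replaced by a joined type.*

*(b) Give each user two joined types, indexed by $\sigma_i\in\{0,1\}$, and let*
$$\widehat W=2^{-N}\sum_\sigma(-1)^{|\sigma|}W(\sigma).$$
*At one of these profiles, $|\sum_it_i|\ge(N-1)|\widehat W|$.*

**Proof:** Let $a(s)$ be the outcome when $i$ has utility $u^0+s(u^1-u^0)$, and put $\phi(s)=(u^1-u^0)(a(s))$. For $s<s'$, strategy-proofness places $U_i(s')-U_i(s)$ between $(s'-s)\phi(s)$ and $(s'-s)\phi(s')$. Efficiency places $W(s')-W(s)$ in the same interval.

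Summing over $n$ equal steps, the change in $U_i-W$ is at most $(\phi(1)-\phi(0))/n$ in absolute value. Letting $n\to\infty$ proves (a).

For (b), write
$$\sum_it_i=-(N-1)W-\sum_i(U_i-W).$$
By (a), the function $U_i-W$ does not depend on $\sigma_i$, so its alternating sum vanishes. The alternating average of $\sum_it_i$ is thus $-(N-1)\widehat W$. ∎

Fix weights with $\sum_{i\in\mathcal C_j}w_{ij}=1$ for all $j$. Fix a node $c$ of the incidence graph, put $R=\operatorname{ecc}(c)$, and take a breadth-first spanning tree rooted at $c$. Let $n_\nu$ be the number of users in the subtree of $\nu$, counting $\nu$ itself if it is a user. Suppose that $\tau\in(0,1]$ satisfies the following conditions.

- **(T1)** $4w_{ij}w_{kj}n_{[j]}\ge\tau^2n_k$ whenever $i$ is the parent of $[j]$ and $[j]$ is the parent of $k$.
- **(T2)** If $c$ is a user, then $w_{cj}\ge\tau/2$ for all $j\in\mathcal R_c$. If $c=[j]$, then $w_{kj}\ge\tau n_k/(2N)$ for all $k\in\mathcal C_j$.

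**Claim 5.** *There are a vector $v\in\mathbb R^N$ and operators $H_i$ on $\mathbb R^{\mathcal R_i}$, self-adjoint for $\langle\cdot,\cdot\rangle_i$ and with spectrum in $[1/L,L]$, that have the following properties. Put*
$$Q(a,a')=\sum_i\langle a,H_ia'\rangle_i,\qquad\ell(a)=Q(v,a),\qquad\epsilon=\min_i\langle v,H_iv\rangle_i.$$

*(a) If $c$ is a user, then $H_c=I$ and $\ell(a)=\langle z_c,a\rangle_c$ for some $z_c$ with $\|z_c\|_c\le1$. Moreover $\epsilon\ge\tau^R\rho^{R-2}/(4N)$.*

*(b) If $c=[j]$, then $\ell(a)=a_j$ and $v_j=1$. Moreover $\epsilon\ge\tau^R\rho^{R-1}/(2N)$.*

**Proof:** We define numbers $e_i>0$ for users and $v_j\ge0$ for goods, working down the tree. Start with $e_c=1/(4\rho^2N)$ if $c$ is a user, and with $v_j=1$ if $c=[j]$. Then set
$$v_j^2=4\rho^2w_{ij}e_in_{[j]}\quad\text{if $i$ is the parent of $[j]$},$$
$$e_k=w_{kj}v_j^2/n_k\quad\text{if $[j]$ is the parent of $k$}.$$
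Define $z_i\in\mathbb R^{\mathcal R_i}$ by $z_{ij}=v_j/w_{ij}$ if $[j]$ is a child of $i$, and $z_{ij}=0$ otherwise. The subtrees of the children of $i$ contain $n_i-1$ users in all, so
$$\|z_i\|_i^2=4\rho^2e_i(n_i-1).\tag{13}$$

Let $i\ne c$ be a user with parent $[j]$, and put $x_i=2v_{\mathcal R_i}-z_i$. Since $x_{ij}=2v_j$, we have $\|x_i\|_i^2\ge4e_in_i$. Thus $x_i\neq0$ and $\|z_i\|_i\le\rho\|x_i\|_i$.

There is therefore a self-adjoint $M_i$ of norm at most $\rho$ with $M_ix_i=z_i$. If $z_i=0$, take $M_i=0$. Otherwise take $\|z_i\|_i/\|x_i\|_i$ times an orthogonal reflection, or the identity, that sends the direction of $x_i$ to that of $z_i$.

Set $H_i=(I-M_i)(I+M_i)^{-1}$. Its spectrum lies in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]=[1/L,L]$. From $(I+M_i)x_i=2v_{\mathcal R_i}$ we get $H_iv=v_{\mathcal R_i}-z_i$. Hence, by (13),
$$\langle v,H_iv\rangle_i=\tfrac14\big(\|x_i\|_i^2-\|z_i\|_i^2\big)\ge e_in_i-\rho^2e_i(n_i-1)\ge e_i.\tag{14}$$

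If $c$ is a user, set $H_c=I$. In either case, the normalization of the weights gives
$$Q(v,a)=\sum_jv_ja_j-\sum_{i\ne c}\ \sum_{[j]\text{ child of }i}v_ja_j.$$
Every good other than the root has exactly one parent. So if the root is a good, only its own term survives. If the root is a user, only the terms of its children survive, and they sum to $\langle z_c,a\rangle_c$. In that case (13) gives $\|z_c\|_c^2=(N-1)/N$.

It remains to bound $\epsilon$. By (T1), $e_k\ge(\tau\rho)^2e_i$ whenever user $i$ is the grandparent of user $k$.

If $c$ is a user, every other user therefore has $e_k\ge(\tau\rho)^R/(4\rho^2N)$. For the root itself, (T2) gives
$$\langle v,v\rangle_c=\sum_{j\in\mathcal R_c}w_{cj}^2\,\frac{n_{[j]}}N\ge\frac{\tau^2(N-1)}{4N}\ge\frac{\tau^R\rho^{R-2}}{4N},$$
because $R\ge2$.

If $c$ is a good, its children have $e_k\ge\tau/(2N)$ by (T2). Every user therefore has $e_k\ge(\tau\rho)^{R-1}\tau/(2N)$. Both parts now follow from (14). ∎

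**Claim 6.** *With these weights, every efficient strategy-proof mechanism has worst-case imbalance at least*
$$\frac{\tau^R\rho^{R-1}}{30}\quad\text{if $c$ is a user},\qquad\frac{\tau^R\rho^{R-1}}{34\sqrt N}\quad\text{if $c$ is a good}.$$

**Proof:** Put $\eta=\sqrt{2\epsilon}$, and fix $b\in[0,1]$, to be chosen below. For $\sigma_i\in[0,1]$, let
$$u_i(x)=(\sigma_i-b)\,\eta\,\frac{\langle v,H_ix\rangle_i}{\langle v,H_iv\rangle_i}-\frac12\langle x,H_ix\rangle_i.$$
This utility satisfies (1), and its stake is $(\sigma_i-b)^2\epsilon/\langle v,H_iv\rangle_i\le1$.

Let $a^\sigma$ be the unconstrained maximizer of $\sum_iu_i$. Then
$$\sum_iu_i(a)=\tfrac12Q(a^\sigma,a^\sigma)-\tfrac12Q(a-a^\sigma,a-a^\sigma).$$
The first-order condition in the direction $v$ gives, for $\sigma\in\{0,1\}^N$,
$$\ell(a^\sigma)=\eta\,(|\sigma|-Nb).\tag{15}$$
The vector $a^\sigma$ is affine in $\sigma$, so $Q(a^\sigma,a^\sigma)$ is a quadratic polynomial in $\sigma$. Since $N\ge3$, it contributes nothing to $\widehat W$. We take fixed action intervals wide enough to contain all the maximizers considered below, subject to the one upper bound imposed in Case 2.

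*Case 1: $c$ is a user.* Take $b=0$, and add to $u_c$ the term
$$\frac{\rho\eta^2}{\pi^2}\Big(\cos\frac{\pi\ell(a)}\eta-1\Big).$$
By Claim 5(a), this term depends only on $a_{\mathcal R_c}$, and its Hessian has norm at most $\rho$. The curvature of $u_c$ thus lies in $[1-\rho,1+\rho]\subset[1/L,L]$. The term is nonpositive and vanishes at zero, so the types remain admissible and joined.

By (15), the gradient of the new term vanishes at $a^\sigma$ for each $\sigma\in\{0,1\}^N$. By concavity, $a^\sigma$ is still optimal. Hence
$$W(\sigma)=\tfrac12Q(a^\sigma,a^\sigma)+\frac{2\rho\epsilon}{\pi^2}\big((-1)^{|\sigma|}-1\big),$$
and $\widehat W=2\rho\epsilon/\pi^2$. Claims 4 and 5(a), with $(N-1)/N\ge2/3$, give an imbalance of at least $\tau^R\rho^{R-1}/(3\pi^2)$. Since $3\pi^2<30$, the first bound follows.

*Case 2: $c=[j]$.* Let $\mathcal A_j$ have upper endpoint 0. Put $n=N-3$, $q=\lfloor n/2\rfloor$ and $b=(q+3/2)/N$.

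We have $Q(v,a)=a_j$ and $Q(v,v)=1$, so $a^\sigma-(a_j^\sigma)_+v$ is the $Q$-projection of $a^\sigma$ onto $\{a_j\le0\}$. This point is the constrained maximizer. By (15),
$$W(\sigma)=\tfrac12Q(a^\sigma,a^\sigma)-\epsilon f\big(|\sigma|-q-\tfrac32\big),\qquad f(y)=y_+^2.$$

On half-integers, the third forward difference of $f$ equals $\frac14,\frac32,\frac14$ at $-\frac52,-\frac32,-\frac12$, and it vanishes elsewhere. Taking $n$ further differences gives
$$2^N|\widehat W|=\epsilon\left[\frac32\binom nq-\frac14\binom n{q-1}-\frac14\binom n{q+1}\right]\ge\epsilon\binom nq\ge\frac{\epsilon\,2^n}{\sqrt{2n+2}}.$$
Thus $|\widehat W|\ge\epsilon/(8\sqrt{2N})$. Claims 4 and 5(b) give an imbalance of at least $\tau^R\rho^{R-1}/(24\sqrt{2N})$. Since $24\sqrt2<34$, the second bound follows. ∎

We now choose the root and the weights. A user has even eccentricity and a good has odd eccentricity. If $r$ is even, we apply Claim 6 to a user with $R=r$. If $r$ is odd, we apply it twice: to a good $[j]$ with $R=r$, and to user $j$, for which $R=r+1$.

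For part (b), the value $\tau=2\omega$ satisfies (T1) and (T2). Also $\tau\le1$, because some good affects at least two users. Since $\tau^R\ge(2\omega)^{r+1}$, part (b) follows.

For part (a) the weights are private, so we may choose them to suit the tree. The choice is the analogue of impedance matching in a transmission line. Define $w^0$ as follows.

- A root good gives weight $n_k/N$ to each child $k$.
- Any other good $[j]$ that has children gives weight $1/2$ to its parent and $n_k/(2n_{[j]})$ to each child $k$.
- A good without children gives weight 1 to its parent.

All other weights are zero. Put $\tau=1-1/(2R)$ and
$$w_{ij}=\tau w^0_{ij}+\frac{1-\tau}{|\mathcal C_j|}.$$
These weights are positive, sum to one for each good, and satisfy (T1) and (T2). Moreover $\tau^R\ge1/2$. Claim 6 now gives part (a), which completes the proof of Theorem 2.

## Appendix C. Proof of Theorem 3

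Claim 4 uses neither smoothness nor strong concavity, so it applies in both parts.

**Part (a).** For the upper bound, let $W_{-k}=\max_a\sum_{i\ne k}u_i(a)$. Charge the Groves taxes
$$t_k=-\sum_{i\ne k}u_i(a^*)+\frac{N-1}NW_{-k}.$$
Since $|W-W_{-k}|\le1$, their sum has absolute value at most $N-1$.

For the lower bound we encode parity along a tree, as in the standard extended formulation of the parity polytope [18]. Take a rooted spanning tree of $G$. Let $S_i\subseteq\mathcal R_i$ consist of the children of $i$, together with $i$ itself unless $i$ is the root. For $\sigma_i\in\{-1,1\}$, define
$$u_i(x)=\max\ \mathbb E\Big[\sigma_i\prod_{j\in S_i}\xi_j\Big],$$
where the maximum is over random vectors $\xi\in\{-1,1\}^{S_i}$ with mean $x_{S_i}$. This function is concave and piecewise linear, with values in $[-1,1]$.

Let $n_i$ be the size of the subtree of $i$, and let $\pi_i$ be the product of the signs $\sigma_k$ in that subtree. We show by induction that, for a nonroot user $i$ and given $a_i$, the greatest total utility of the subtree is $n_i-1+\pi_ia_i$.

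By the inductive hypothesis, this total is the maximum of
$$\mathbb E\Big[\sigma_i\xi_i\prod_k\xi_k+\sum_k(n_k-1+\pi_k\xi_k)\Big]\quad\text{subject to }\mathbb E\xi_i=a_i,$$
where $k$ ranges over the children of $i$. It is optimal to set every $\xi_k=\pi_k$, because any other choice loses at least 2 in the sum and gains at most 2 in the product. The resulting value is $n_i-1+\pi_ia_i$, as asserted.

The same argument at the root gives $W=N-1+\prod_i\sigma_i$. Thus $|\widehat W|=1$, and Claim 4 gives the lower bound $N-1$.

**Part (b).** Let $\mathcal A_i=[0,1]$ and $\delta>0$, and consider
$$u_i(a)=2a_i-a_i^2-\delta\sum_{j\in\mathcal R_i\setminus\{i\}}a_j^2,\qquad u_i'(a)=-\delta^{-1}\sum_{j\in\mathcal R_i}a_j^2.$$
All convex combinations of these utilities are separable, strictly concave quadratics with stake at most 1. The two types are therefore joined.

At the profile $u$, each good contributes between $(1+\delta N)^{-1}$ and 1 to $W$. If user $i$ switches to $u_i'$, each good in $\mathcal R_i$ contributes at most $\delta$, and the other contributions are unchanged. The payoff of type $u_i'$ is nonnegative, so Claim 4(a) gives
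$$U_i(u)\ge W(u)-W(u_i',u_{-i})\ge|\mathcal R_i|\big((1+\delta N)^{-1}-\delta\big).$$
The deficit at $u$ is $\sum_iU_i(u)-W(u)$, and $W(u)\le N$. Letting $\delta\to0$ shows that the supremum of the deficit is at least $\sum_i(|\mathcal R_i|-1)$, the number of links. ∎

## Appendix D. An example in which Theorem 1 is tight

Consider the directed ring $\mathcal R_i=\{i-1,i\}$, with indices modulo $N$. Its incidence graph is a cycle of length $2N$, so $r=N-1$.

Take unit weights and action intervals wide enough not to bind. Let $P$ be the matrix that swaps two coordinates, and let $b=\sqrt{1-\rho^2}$. For $\sigma_i\in\{-1,1\}$, put
$$H_i=(I-\sigma_i\rho P)(I+\sigma_i\rho P)^{-1},\qquad u_i(x)=\frac{\sigma_ib}{1+\sigma_i\rho}(x_{i-1}+x_i)-\frac12x^{T}H_ix.$$
Both types satisfy (1) and have stake $b^2/(1-\rho^2)=1$, so they are joined.

With $x^*$ and $z^*$ as in Appendix A, computing the gradient gives
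$$z_i^*=\sigma_i\big(b\mathbf 1+\rho Px_i^*\big).$$
Optimality gives $x^*_{j+1,j}=z^*_{j,j}$ and $x^*_{j,j}=z^*_{j+1,j}$. Iterating these relations around the ring, we find
$$x^*_{i,i-1}=b\sum_{n\ge1}\rho^{n-1}\sigma_{i-1}\cdots\sigma_{i-n},\qquad x^*_{i,i}=b\sum_{n\ge1}\rho^{n-1}\sigma_{i+1}\cdots\sigma_{i+n}.$$

At the maximum of a concave quadratic that vanishes at zero, its value is half of its linear part. Using $a^*_{\mathcal R_i}=(x_i^*+z_i^*)/2$, we obtain
$$W=\sum_i\left[\frac{b\sigma_i}4\big(x^*_{i,i-1}+x^*_{i,i}\big)+\frac{b^2}{2(1+\sigma_i\rho)}\right].$$
The last term in the bracket depends on one user only, so it contributes nothing to $\widehat W$. All monomials in the series have nonnegative coefficients. The $2N$ terms with $n=N-1$ each contribute $b^2\rho^{N-2}/4$ to the coefficient of $\prod_i\sigma_i$. Claim 4 and Theorem 1 therefore give
$$\frac{1-\rho^2}2\,N(N-1)\,\rho^{\,r-1}\le\beta(G,\kappa)\le36\,\kappa N^2\rho^{\,r-1}.$$
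On directed rings, the mechanism of Section III is thus optimal up to a factor that depends only on $\kappa$.
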